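\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Learning from random walks on arbitrary groups using time reversal
and truncated Gramians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The large Fourier coefficients of a function on a finite abelian group can
be found in polynomial time by a learner who chooses where the function is
evaluated. In this article, the learner only watches a symmetric random walk
and records the name of each step along with a noisy label. The group is
unknown and may be nonabelian or infinite. We prove that, on any finite or
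compact group, all irreducible representations of dimension at most $d$ and
Fourier weight at least $\theta$ can be recovered from a single walk. The
time is polynomial in $d$, $1/\theta$, the number of generators, and the
relaxation time, with no dependence on the order of the group. The same
algorithm is an agnostic learner for any measure preserving action. In
polynomial time, it learns to predict as accurately as the best long range
predictor with a $d$-dimensional linear memory of the initial state. There
is no bound on the number of hidden states and no condition on singular
values. If the steps are not closed under inversion, this prediction problem
is at least as hard as distinguishing noisy parities from random labels.
\end{abstract}

\section{Introduction}

The problem of learning from a random walk is to find the structure of a
function $f$ from its values along a path that the learner does not control.
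Suppose that $f$ is defined on a group $G$ and that the path is
\begin{equation}
x_{t}=x_{t-1}g_{a_{t}},\label{eq:walk}
\end{equation}
where the letters $a_{t}$ are drawn independently from an alphabet that
names a set of generators $g_{a}$ and their inverses. At time $t$, the
learner is shown $a_{t}$ and a noisy reading of $f(x_{t})$. The structure of
$f$ is described by its Fourier components, one for each irreducible
representation of $G$. Even the representations of small dimension can be
exponentially many, and the difficulty is to locate the few that matter.

If the learner may query $f$, the large coefficients on $\Z_{2}^{n}$ are
found by the algorithm of Goldreich and Levin \cite{GL}, which was brought
into learning theory by Kushilevitz and Mansour \cite{KM}. Akavia et al
\cite{AGS} treated other abelian groups, again with queries. Bshouty et al
\cite{BMOS} showed that the random walk on the cube is enough to find large
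coefficients of logarithmic degree. They left open the learning of
thresholds of parities, for which every degree is needed. Roch \cite{Roch}
obtained polynomial time when the coordinates are updated in a fixed cyclic
order. For the ordinary walk, Jackson and Wimmer \cite{JW} gave a
quasi-polynomial algorithm, which is the best published bound we know of.
All these random walk algorithms rely on the coordinates of a product space.
The question we take up is whether a passive walk can replace queries in
polynomial time on an arbitrary group, with arbitrary generators.

A related question arises in the learning of automata, where the state
$x_{t}$ is hidden. Rivest and Schapire \cite{RS} learn a permutation
automaton in time polynomial in its diversity, which can be far smaller than
its number of states. Their learner performs experiments, and the whole
automaton must have small diversity. The learner of Freund et al
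\cite{FKRRSS} is passive, but the states are assumed to be labeled at random
and the time grows with their number. Spectral methods \cite{BSG,HKZ} are
also passive. They require a set of tests on which a Hankel matrix has full
rank, and their bounds depend on its least singular value. Kulesza et al
\cite{KRS} showed that these methods can fail badly when the fitted
dimension is smaller than the true one. Some assumption is unavoidable,
because small automata can encode parity with noise \cite{KMRRSS,MR}.

We show that symmetry of the walk is a sufficient assumption for both
questions. The first theorem recovers the heavy representations of small
dimension on any finite or compact group in polynomial time. The learner
does not see the group elements and is not told the group law. The second
theorem applies to any measure preserving action and is agnostic. The system
may have infinitely many states and need not be close to any small model.
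Whatever part of the label can be predicted at long range with a linear
memory of dimension $d$ is learned in time polynomial in $d$.

The algorithm has two ingredients. Seen from an intermediate time, the past
of a symmetric walk, read backward with its letters inverted, is a second
future of the same hidden state. Thus a passive record contains two
independent experiments with a common starting point, and inner products of
predictions can be estimated. With these inner products, we lengthen the
window of letters one step at a time and discard, at each step, the
directions in which the signal is small. The errors of these truncations add
and do not multiply, so that windows of polynomial length can be reached.

Sequential truncation is a known technique. It is used for tensor trains
\cite{Oseledets} and for learning matrix product states \cite{Cramer}, and
it was analyzed in the agnostic setting by Bakshi et al \cite{Bakshi}.
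Reduction of a linear system to the leading eigenspace of a Gramian goes
back to Moore \cite{Moore}. Our contribution is to carry out the truncation
from passive data and to prove that the resulting eigenspace is nearly
invariant and captures every competitor of small dimension.

Section 2 gives the algorithm and states the two theorems, which are proved
in section 3. Section 4 works out examples and shows that inverse letters
cannot be dispensed with. Section 5 describes the limits of the results.

\section{Learning algorithm and statement of theorems}

Let $\Sigma$ be an alphabet of $q$ letters with an involution
$a\mapsto\bar{a}$, which may have fixed points. Let $(X,\mu)$ be a
probability space and let $T_{a}$, $a\in\Sigma$, be invertible measure
preserving maps of $X$ with $T_{\bar{a}}=T_{a}^{-1}$. Let
$f:X\rightarrow[-1,1]$ be measurable. We call these data a \emph{reversible
system}. A trajectory is generated by drawing $x_{0}$ from $\mu$, drawing
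$a_{1},a_{2},\ldots$ independently and uniformly from $\Sigma$, and setting
$x_{t}=T_{a_{t}}x_{t-1}$. Given the states and the letters, the labels
$y_{t}\in\{-1,1\}$ are independent with means $f(x_{t})$. Labels in $[-1,1]$
are reduced to this case by random rounding. The walk (\ref{eq:walk}) is the
case in which $X=G$ is a finite or compact metrizable group, $\mu$ is Haar
measure, and $T_{a}x=xg_{a}$ with $g_{\bar{a}}=g_{a}^{-1}$.

The learner knows $\Sigma$ and the involution and observes only letters and
labels. Running time counts arithmetic operations on real numbers, with
Hermitian eigendecomposition and Gaussian sampling treated as polynomial
time primitives.

Define $\pi_{a}\phi=\phi\circ T_{a}$ on the real space $L^{2}(\mu)$. These
operators are orthogonal and $\pi_{\bar{a}}=\pi_{a}^{*}$. For a word
$w=a_{1}\cdots a_{m}$, put $\pi(w)=\pi_{a_{1}}\cdots\pi_{a_{m}}$, so that
\[
f(x_{m})=(\pi(a_{1}\cdots a_{m})f)(x_{0}).
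\]
The system has \emph{spectral gap} $\gamma\in(0,1]$ if the operator
$\mathcal{P}=q^{-1}\sum_{a}\pi_{a}$ satisfies
$\inner{\phi}{\mathcal{P}\phi}\leq(1-\gamma)\norm{\phi}^{2}$ for all $\phi$
of mean zero. For operators, $\norm{\cdot}$ is the operator norm,
$\norm{\cdot}_{2}$ is the Hilbert--Schmidt norm, and $\inner{\cdot}{\cdot}$
is the Hilbert--Schmidt inner product. Functions on $\Sigma^{m}$ are given
the $L^{2}$ norm of the uniform distribution.

For $h:\Sigma^{m}\rightarrow\R$, define
\[
Bh=\E_{w\in\Sigma^{m}}\,h(w)\,\pi(w)f.
\]
The function $Bh$ gives the correlation of $h$ with the label $m$ steps
ahead, as a function of the present state. The learner cannot evaluate it.
However, inner products of such functions are observable.

\begin{lem}\label{lem:reversal}
Let $h:\Sigma^{m}\rightarrow\R$ and $h':\Sigma^{m'}\rightarrow\R$ with
$m+m'\geq1$. The random variable
\[
y_{0}\,y_{m+m'}\,h(\bar{a}_{m}\cdots\bar{a}_{1})\,h'(a_{m+1}\cdots a_{m+m'})
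\]
has mean $\inner{Bh}{Bh'}$ and second moment $\norm{h}^{2}\norm{h'}^{2}$.
\end{lem}
\begin{proof}
The words $w=\bar{a}_{m}\cdots\bar{a}_{1}$ and $w'=a_{m+1}\cdots a_{m+m'}$
are independent and uniform. Given the letters, the mean of $y_{0}y_{m+m'}$
is $\inner{f}{\pi(a_{1}\cdots a_{m+m'})f}=\inner{\pi(w)f}{\pi(w')f}$, and
its square is $1$.
\end{proof}

The algorithm has parameters $\tau,\alpha,\delta\in(0,1)$ and an integer
$L$. We require and define
\begin{equation}
L\geq\frac{7200\,q}{\alpha^{2}\tau^{4}},\qquad
\eta=\frac{\alpha^{2}\tau^{2}}{2000L},\qquad
b=\frac{\tau^{2}}{10}.\label{eq:params}
\end{equation}
An \emph{episode} is the record of letters and labels of a trajectory with
$2L$ steps. We describe the algorithm using independent episodes. Lemma
\ref{lem:single} will extract them from one trajectory. To \emph{estimate} a
matrix with entries of the form $\inner{Bh}{Bh'}$ is to average the random
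variables of Lemma \ref{lem:reversal} over
$\lceil(L+q)q^{4}L^{2}/(\eta^{4}\delta)\rceil$ fresh episodes. An estimate
of a Gram matrix is then replaced by the symmetric positive semidefinite
matrix nearest to it in $\norm{\cdot}_{2}$.

The first step of the algorithm constructs functions
$h_{m}:\Sigma^{m}\rightarrow\R^{k_{m}}$, $0\leq m<L$, each with orthonormal
components. We begin with $k_{0}=1$ and $h_{0}=1$. Given $h_{m-1}$, let
\[
h_{m}^{+}(aw)=\sqrt{q}\;e_{a}\otimes h_{m-1}(w),
\]
where the $e_{a}$ form the standard basis of $\R^{\Sigma}$. The components
of $h_{m}^{+}$ are orthonormal. Estimate the Gram matrix of their images
under $B$. Let the columns of $Y_{m}$ be orthonormal eigenvectors of the
estimate for all eigenvalues greater than $2\eta$, and set
\begin{equation}
h_{m}=Y_{m}^{*}h_{m}^{+}.\label{eq:step1}
\end{equation}
The algorithm stops and fails if some $k_{m}$ exceeds $1/\eta$. Evaluating
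$h_{m}$ at a word takes $m$ matrix-vector products.

The second step produces a small linear model. Let
$F_{m}:\R^{k_{m}}\rightarrow L^{2}(\mu)$ be the operator whose columns are
the images under $B$ of the components of $h_{m}$. Let $c_{0}=1/L$ and
$c_{m}=2(L-m)/L^{2}$ for $1\leq m<L$. Thus $c_{m}$ is the probability that
$|s-t|=m$ for $s,t$ independent and uniform in $\{1,\ldots,L\}$. Put
\[
F=\bigl[\sqrt{c_{0}}F_{0},\ldots,\sqrt{c_{L-1}}F_{L-1}\bigr],\qquad
C=F^{*}F,\qquad C_{a}=F^{*}\pi_{a}F.
\]
We have $\pi_{a}Bh=B\tilde{h}$ with
$\tilde{h}(a'w)=q\,\mathbf{1}\{a'=a\}h(w)$ and
$\norm{\tilde{h}}=\sqrt{q}\norm{h}$. In addition,
$C=(\pi_{a}F)^{*}(\pi_{a}F)$ for any $a$. Therefore Lemma \ref{lem:reversal}
applies to every entry of $C$ and $C_{a}$, with second moments at most
$q^{2}$. Let $\hat{C}$ and $\hat{C}_{a}$ be the estimates. Find an interval
$(u,u+b)\subset[\tau/2,\tau]$ that contains no eigenvalue of $\hat{C}$, and
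fail if there is none. Let $\Lambda$ be the diagonal matrix of the $k$
eigenvalues above this interval and let $Y$ hold the corresponding
orthonormal eigenvectors. The model consists of the $k\times k$ contractions
\begin{equation}
M_{a}=\frac{\hat{M}_{a}}{\max(1,\norm{\hat{M}_{a}})},\qquad
\hat{M}_{a}=\Lambda^{-1/2}Y^{*}\hat{C}_{a}Y\Lambda^{-1/2}.\label{eq:step2}
\end{equation}
We write $M(w)=M_{a_{1}}\cdots M_{a_{m}}$ for $w=a_{1}\cdots a_{m}$.

The third step depends on the goal. To find representations, we split the
model with a matrix that nearly commutes with it, in the manner of Dixon
\cite{Dixon}. Let $A_{0}$ be a standard Gaussian vector in the real Hilbert
space of complex Hermitian $k\times k$ matrices. Compute
\begin{equation}
A_{j+1}=\frac{1}{2}A_{j}+\frac{1}{2q}\sum_{a}M_{a}A_{j}M_{a}^{*},
\qquad0\leq j<s.\label{eq:split}
\end{equation}
Break the sorted eigenvalues of $A_{s}$ into clusters at every gap longer
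than $\nu/2$. For each cluster, output the tuple
$(Z^{*}M_{a}Z)_{a\in\Sigma}$, where $Z$ holds orthonormal eigenvectors for
the cluster. The parameters $s$ and $\nu$ are specified in section 3.

If $\rho$ is an irreducible unitary representation of $G$, let $d_{\rho}$ be
its dimension and let $f_{\rho}$ be the projection of $f$ on the span of its
matrix coefficients. The \emph{weight} of $\rho$ is $\norm{f_{\rho}}^{2}$.
The weights add up to $\norm{f}^{2}\leq1$. We say that a tuple $(U_{a})$ is
\emph{$\epsilon$-close} to $\rho$ if, in some orthonormal basis for $\rho$,
$\norm{U_{a}-\rho(g_{a})}\leq\epsilon$ for all $a$.

\begin{thm}\label{thm:fourier}
Let $d\in\Z^{+}$, $\theta,\epsilon,\delta\in(0,1)$, and $\gamma\in(0,1]$.
The parameters can be chosen so that the following holds for every finite or
compact metrizable group $G$, every walk (\ref{eq:walk}) with spectral gap
$\gamma$, and every $f$. The algorithm (\ref{eq:step1}), (\ref{eq:step2}),
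(\ref{eq:split}) uses a single trajectory and runs in time polynomial in
$q,d,1/\theta,1/\epsilon,1/\delta,1/\gamma$. With probability at least
$1-4\delta$, it outputs at most $4d^{2}/\theta$ tuples such that
\begin{enumerate}
\item for every irreducible $\rho$ with $d_{\rho}\leq d$ and weight at least
$\theta$, one of the tuples is $\epsilon$-close to $\rho$;
\item every tuple is $\epsilon$-close to an irreducible $\rho$ of weight at
least $d_{\rho}\theta/(2d^{2})$.
\end{enumerate}
\end{thm}

To predict with a lookahead of $K$ steps, the third step is instead a linear
regression on the entries of $\Theta_{t}=M(a_{1}\cdots a_{t})$. Set
$\Omega_{1}=\cdots=\Omega_{K}=0$ and, for $1\leq t\leq N$,
\begin{equation}
\hat{y}_{t}=\inner{\Omega_{t}}{\Theta_{t}},\qquad
\Omega_{t+K}=\Omega_{t}+\beta(y_{t}-\hat{y}_{t})\Theta_{t}.\label{eq:predict}
\end{equation}
The prediction $\hat{y}_{t}$ uses letters up to time $t$ and labels up to
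time $t-K$. The recursion is restarted every $N$ steps. By stationarity, it
is enough to analyze the first $N$.

The benchmark for prediction is
\begin{equation}
\Delta_{d}(t)=\inf_{z,\varphi}\;
\E\bigl(y_{t}-\inner{z(x_{0})}{\varphi(a_{1}\cdots a_{t})}\bigr)^{2},
\label{eq:benchmark}
\end{equation}
where $z:X\rightarrow\R^{d}$ is square integrable and
$\varphi:\Sigma^{t}\rightarrow\R^{d}$ is arbitrary. The competitors include
every automaton with $d$ states and every linear recurrent model of
dimension $d$ driven by the letters. Such a competitor need not be
reversible, and its initial state may be any function of the hidden state
$x_{0}$. They also include every predictor that knows the system, has
unlimited computing power, and is told $\log_{2}d$ bits about $x_{0}$.

\begin{thm}\label{thm:predict}
Let $d,K\in\Z^{+}$ and $\epsilon,\delta\in(0,1)$. There are a choice of
parameters and a time $t_{0}$, with $N$, $t_{0}$, the number of independent
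episodes, and the running time all polynomial in $q,d,K,1/\epsilon,1/\delta$,
such that the following holds for every reversible system. With probability
at least $1-\delta$ over the episodes, the predictor given by
(\ref{eq:step1}), (\ref{eq:step2}), (\ref{eq:predict}) satisfies
\[
\frac{1}{N}\sum_{t=1}^{N}\E(y_{t}-\hat{y}_{t})^{2}
\leq\inf_{t\geq t_{0}}\Delta_{d}(t)+\epsilon
\]
on a fresh trajectory. If the system has spectral gap $\gamma$, a single
training trajectory suffices. The time is then polynomial in $1/\gamma$ as
well, and the probability is at least $1-2\delta$.
\end{thm}

With independent episodes, Theorem \ref{thm:predict} assumes neither mixing
nor ergodicity.

\section{Proof of the theorems}

It is convenient to work in $H=L^{2}(\mu)\oplus\ell^{2}$, with every
$\pi_{a}$ acting as the identity on $\ell^{2}$. The second summand serves
only to make $H$ infinite dimensional. For a Hilbert--Schmidt operator $S$
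on $H$, define
\[
\cE(S)=\frac{1}{q}\sum_{a}\pi_{a}S\pi_{a}^{*}.
\]
The map $\cE$ preserves positivity and trace and does not increase the
operator norm. Because $\Sigma$ is closed under inversion, $\cE$ is a
self-adjoint contraction for the Hilbert--Schmidt inner product. Expanding
the square gives
$q^{-1}\sum_{a}\norm{\pi_{a}S\pi_{a}^{*}-S}_{2}^{2}=2\inner{S}{(I-\cE)S}$.
Hence, for each $a$,
\begin{equation}
\norm{\pi_{a}S\pi_{a}^{*}-S}^{2}\leq2q\inner{S}{(I-\cE)S}.\label{eq:energy}
\end{equation}

The object that the algorithm approximates is the Gramian
\[
\Gamma=\sum_{m=0}^{L-1}c_{m}\cE^{m}(ff^{*})=p(\cE)(ff^{*}),\qquad
p(\lambda)=\sum_{m=0}^{L-1}c_{m}\lambda^{m}.
\]
The sequence $c_{m}$ is unimodal with maximum at most $2/L$. Therefore
\begin{equation}
|p(\lambda)|\leq1\quad\text{and}\quad|(1-\lambda)p(\lambda)|\leq4/L
\qquad\text{for }\lambda\in[-1,1].\label{eq:fejer}
\end{equation}
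Since $\norm{ff^{*}}_{2}\leq1$, the spectral theorem and (\ref{eq:energy})
give
\begin{equation}
\norm{\pi_{a}\Gamma\pi_{a}^{*}-\Gamma}\leq\sqrt{8q/L}.\label{eq:commute}
\end{equation}

To pass from an operator to its eigenspaces, we use a standard perturbation
bound of Davis--Kahan type \cite{Bhatia}. Its short proof is included.

\begin{lem}\label{lem:proj}
(a) Let $S,S'$ be bounded positive semidefinite operators with no spectrum
in $(v,v+c)$, where $v,c>0$. Let $P,P'$ be their spectral projections for
$[v+c,\infty)$. Then $\norm{P-P'}\leq\norm{S-S'}/c$.

(b) Let $P,P'$ be orthogonal projections of finite rank with
$\norm{P-P'}\leq c<1$. If $J$ is an isometry onto the range of $P$, there is
an isometry $J'$ onto the range of $P'$ with $\norm{J-J'}\leq2c$.
\end{lem}
\begin{proof}
For (a), let $W=(I-P')P$. Then $WS-S'W=(I-P')(S-S')P$, while
$\norm{WS}\geq(v+c)\norm{W}$ and $\norm{S'W}\leq v\norm{W}$. Thus
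$c\norm{W}\leq\norm{S-S'}$. The same bound holds for $(I-P)P'$, and
$\norm{P-P'}$ is the larger of the two norms. For (b), the ranks are equal
and $\norm{P'J-J}\leq c$. The singular values of $P'J$ lie in $[1-c,1]$, and
we take $J'$ to be the isometric factor in its polar decomposition.
\end{proof}

We call a run of the first two steps \emph{accurate} if every estimated
matrix is within $\eta$ of the true matrix in $\norm{\cdot}_{2}$. The next
lemma shows that the truncation errors accumulate only linearly.

\begin{lem}\label{lem:truncate}
A run is accurate with probability at least $1-\delta$. In an accurate run,
$k_{m}\leq1/\eta$ for all $m$, $\operatorname{tr}C\leq1$, and
$\norm{\Gamma-FF^{*}}\leq3(L-1)\eta$.
\end{lem}
\begin{proof}
At most $L+q$ matrices are estimated, each of order at most $qL/\eta$. Given
the earlier episodes, each entry is an average of independent unbiased
variables with second moment at most $q^{2}$. The expected value of the
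squared error in $\norm{\cdot}_{2}$ is therefore at most
$\eta^{2}\delta/(L+q)$. Projection on the positive semidefinite cone does
not increase the error of a Gram matrix. The first claim follows from
Markov's inequality and a union bound.

Assume that the run is accurate. Let $F_{m}^{+}$ be formed from $h_{m}^{+}$
as $F_{m}$ is formed from $h_{m}$. It consists of the $q$ blocks
$q^{-1/2}\pi_{a}F_{m-1}$, and $F_{m}=F_{m}^{+}Y_{m}$. Thus
\[
F_{m}F_{m}^{*}=\cE(F_{m-1}F_{m-1}^{*})-R_{m},\qquad
R_{m}=F_{m}^{+}(I-Y_{m}Y_{m}^{*})(F_{m}^{+})^{*}\succeq0.
\]
The norm of $R_{m}$ equals the norm of the Gram matrix
$(F_{m}^{+})^{*}F_{m}^{+}$ compressed to the discarded eigenvectors. The
estimate has norm at most $2\eta$ on that subspace, so that
$\norm{R_{m}}\leq3\eta$. Since $F_{0}F_{0}^{*}=ff^{*}$, induction gives
\[
0\preceq\cE^{m}(ff^{*})-F_{m}F_{m}^{*}\preceq3m\eta\,I.
\]
In particular, $F_{m}^{*}F_{m}$ and $(F_{m}^{+})^{*}F_{m}^{+}$ have trace at
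most $1$. By Weyl's inequality, the latter has at least $k_{m}$ eigenvalues
greater than $\eta$, and so $k_{m}\leq1/\eta$. Averaging with the weights
$c_{m}$ proves the remaining claims.
\end{proof}

From here on, the run is assumed to be accurate. The following lemma says
that the model describes the action of the $\pi_{a}$ on a nearly invariant
subspace, outside of which $\Gamma$ is small.

\begin{lem}\label{lem:model}
The interval $(u,u+b)$ exists and $k\leq4/\tau$. There is an isometry
$J:\R^{k}\rightarrow H$ such that, with $P=JJ^{*}$,
\[
\norm{\pi_{a}J-JM_{a}}\leq\alpha\quad\text{for all }a,\qquad
\Gamma\preceq P+\tau I.
\]
Moreover, $P$ is the spectral projection for $[u+b,\infty)$ of a positive
semidefinite operator $\hat{\Gamma}$ that has no spectrum in $(u,u+b)$ and
satisfies $\norm{\hat{\Gamma}-\Gamma}\leq\alpha b/60$.
\end{lem}
\begin{proof}
Because $\operatorname{tr}C\leq1$ and $\eta\leq\tau/4$, at most $4/\tau$
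eigenvalues of $\hat{C}$ are $\tau/2$ or more. They cut $[\tau/2,\tau]$ into
at most $5/\tau$ pieces, one of which has length at least $b$.

Write $F=VC^{1/2}$. Since $H$ is infinite dimensional, $V$ may be taken to
be an isometry. Define $\hat{\Gamma}=V\hat{C}V^{*}$ and $J=VY$. The nonzero
spectrum of $\hat{\Gamma}$ is that of $\hat{C}$, and $P$ is the stated
spectral projection. By Lemma \ref{lem:truncate} and (\ref{eq:params}),
\[
\norm{\hat{\Gamma}-\Gamma}\leq3L\eta\leq\alpha b/60.
\]
Together with $\hat{\Gamma}\preceq(1+\eta)P+u(I-P)$ and $u+b\leq\tau$, this
gives $\Gamma\preceq P+\tau I$.

By (\ref{eq:commute}) and (\ref{eq:params}),
$\norm{\pi_{a}\hat{\Gamma}\pi_{a}^{*}-\hat{\Gamma}}\leq\alpha b/3+\alpha
b/30\leq\alpha b/2$. Lemma \ref{lem:proj}(a) gives
$\norm{\pi_{a}P\pi_{a}^{*}-P}\leq\alpha/2$, and hence
\begin{equation}
\norm{\pi_{a}J-J(J^{*}\pi_{a}J)}=\norm{(I-P)\pi_{a}P}\leq\alpha/2.
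\label{eq:half}
\end{equation}

It remains to compare $J^{*}\pi_{a}J$ with $M_{a}$. Put
$J_{0}=FY\Lambda^{-1/2}$ and $\omega=\sqrt{2\eta/\tau}$, noting that
$\omega\leq\alpha/16$. We have
$J_{0}-J=V(C^{1/2}-\hat{C}^{1/2})Y\Lambda^{-1/2}$. The inequality
$\norm{C^{1/2}-\hat{C}^{1/2}}\leq\norm{C-\hat{C}}^{1/2}$ for positive
semidefinite matrices (Theorem X.1.1 of \cite{Bhatia}) gives
$\norm{J_{0}-J}\leq\omega$. In addition,
$\norm{\hat{M}_{a}-J_{0}^{*}\pi_{a}J_{0}}\leq2\eta/\tau=\omega^{2}$. Thus
$\norm{\hat{M}_{a}-J^{*}\pi_{a}J}\leq4\omega$. Since $J^{*}\pi_{a}J$ is a
contraction, the normalization in (\ref{eq:step2}) moves $\hat{M}_{a}$ by at
most $4\omega$. Therefore $\norm{M_{a}-J^{*}\pi_{a}J}\leq\alpha/2$, and
(\ref{eq:half}) completes the proof.
\end{proof}

\begin{lem}\label{lem:single}
Suppose the system has spectral gap $\gamma$. From one trajectory of length
$O(n\gamma^{-1}(L\log(2q)+\log(n/\delta)))$, we can extract $n$ episodes
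whose joint law is within $\delta$, in total variation, of that of $n$
independent episodes.
\end{lem}
\begin{proof}
After each episode, skip $1+\mathrm{Binomial}(j,1/2)$ steps. The transition
operator across the skipped stretch is $\mathcal{P}((I+\mathcal{P})/2)^{j}$,
whose norm on functions of mean zero is at most $(1-\gamma/2)^{j}$. For a
possible outcome $o$ of an episode, let $\phi_{o}(x)\in[0,1]$ be its
probability when the initial state is $x$. The last state of each episode
has law $\mu$. Therefore the conditional probability that the next episode
is $o$, given the entire past, differs from $\int\phi_{o}\,d\mu$ by at most
$(1-\gamma/2)^{j}$ in mean absolute value. Summing over outcomes and
episodes bounds the total variation by $n(2q)^{2L+1}(1-\gamma/2)^{j}$. We
choose $j$ to make this at most $\delta$.
\end{proof}

We now specialize to the walk (\ref{eq:walk}). For Theorem
\ref{thm:fourier}, the parameters are
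\begin{gather*}
\tau=\frac{\theta}{d^{2}},\qquad\bar{k}=\frac{4}{\tau},\qquad
\nu=\frac{\delta}{2\bar{k}^{2}},\qquad R=\frac{\bar{k}}{\sqrt{\delta}},
\qquad\xi=\frac{\epsilon\nu}{100},\\
s=\Bigl\lceil\frac{2}{\gamma}\ln\frac{2R}{\xi}\Bigr\rceil,\qquad
\alpha=\frac{\xi}{4sR},
\end{gather*}
and $L$ is the least integer that satisfies (\ref{eq:params}) and
$L\geq400/(\alpha\gamma\tau^{2})$.

The group acts on $H$ by $(\pi(g)\phi)(x)=\phi(xg)$ on the first summand and
trivially on the second, so that $\pi_{a}=\pi(g_{a})$. By the Peter--Weyl
theorem, every nontrivial irreducible representation occurs among the
complex functions of mean zero on $G$. Consequently, in every continuous
unitary or orthogonal representation of $G$, the average of the generators
has its spectrum in $[-1,1-\gamma]$ on the orthogonal complement of the
invariant vectors. We will use this fact twice.

\begin{lem}\label{lem:exact}
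There is a $k$-dimensional orthogonal representation $\sigma$ of $G$ with
$\norm{\sigma(g_{a})-M_{a}}\leq2\alpha$ for all $a$. Over $\mathbb{C}$, it
contains every irreducible $\rho$ with $d_{\rho}\leq d$ and weight at least
$\theta$. Every irreducible $\rho$ that it contains has weight at least
$d_{\rho}\tau/2$.
\end{lem}
\begin{proof}
Let $\Gamma_{\infty}=\int\pi(g)ff^{*}\pi(g)^{*}\,d\mu(g)$. It is the
projection of $ff^{*}$ on the Hilbert--Schmidt operators that are invariant
under conjugation by $G$. The spectral gap and (\ref{eq:fejer}) give
$\norm{\Gamma-\Gamma_{\infty}}\leq4/(\gamma L)\leq\alpha b/10$. Thus
$\norm{\hat{\Gamma}-\Gamma_{\infty}}\leq\alpha b/8$, and neither operator
has spectrum in $(u+b/4,u+3b/4)$. Let $P_{\infty}$ be the spectral
projection of $\Gamma_{\infty}$ above this interval. By Lemma
\ref{lem:proj}, $\norm{P-P_{\infty}}\leq\alpha/4$ and there is an isometry
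$J_{\infty}$ onto the range of $P_{\infty}$ with
$\norm{J-J_{\infty}}\leq\alpha/2$. That range is invariant, so that
$\sigma(g)=J_{\infty}^{*}\pi(g)J_{\infty}$ is a representation. Both
$\sigma(g_{a})$ and $M_{a}$ are within $\alpha$ of $J^{*}\pi_{a}J$.

The matrix coefficients of $\rho$ span the $\rho$-isotypic subspace of
$L^{2}(G)$, which has dimension $d_{\rho}^{2}$. The operator
$\Gamma_{\infty}$ preserves this subspace and has trace
$\norm{f_{\rho}}^{2}$ on it. If $d_{\rho}\leq d$ and
$\norm{f_{\rho}}^{2}\geq\theta$, it has an eigenvalue there of size at least
$\theta/d^{2}=\tau\geq u+b$. Then $\rho$ occurs in $\sigma$. Conversely, if
$\rho$ occurs in $\sigma$, then $\Gamma_{\infty}$ has at least $d_{\rho}$
eigenvalues of size $\tau/2$ or more on this subspace.
\end{proof}

The next lemma uses the following facts about a standard Gaussian Hermitian
$n\times n$ matrix \cite{AGZ}. Its eigenvalues form a determinantal process
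with kernel $\sum_{j<n}\psi_{j}(x)\psi_{j}(y)$, where the $\psi_{j}$ are the
orthonormal Hermite functions for the weight $e^{-x^{2}/2}$. These satisfy
$|\psi_{j}|\leq1$ \cite{Indritz}. Hence the one-point intensity is at most
$n$, and the two-point intensity is at most the product of the one-point
intensities.

\begin{lem}\label{lem:split}
With probability at least $1-2\delta$ over $A_{0}$, the tuples produced by
(\ref{eq:split}) correspond one to one to the summands of a decomposition of
$\sigma$ into irreducible representations. Each tuple is $\epsilon$-close to
its summand.
\end{lem}
\begin{proof}
Write $\sigma\cong\bigoplus_{\rho}I_{n_{\rho}}\otimes\rho$. Let
$A_{\infty}$ be the projection of $A_{0}$ on the Hermitian matrices that
commute with $\sigma$. By Schur's lemma,
\[
A_{\infty}=\bigoplus_{\rho}d_{\rho}^{-1/2}\,W_{\rho}\otimes I_{d_{\rho}},
\]
where the $W_{\rho}$ are independent standard Gaussian Hermitian matrices of
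order $n_{\rho}$. Taken together, the eigenvalues of the matrices
$d_{\rho}^{-1/2}W_{\rho}$ are at most $k$ points, with intensity at most
$\sum n_{\rho}\sqrt{d_{\rho}}\leq k$. Their two-point intensity is again at
most the product of the one-point intensities. The expected number of pairs
within distance $\nu$ is thus at most $2\nu k^{2}\leq\delta$. Furthermore,
$\E\norm{A_{0}}_{2}^{2}=k^{2}$. With probability at least $1-2\delta$, we
therefore have $\norm{A_{0}}_{2}\leq R$, the distinct eigenvalues of
$A_{\infty}$ are more than $\nu$ apart, and each eigenspace of $A_{\infty}$
is an irreducible subrepresentation.

The linear map in (\ref{eq:split}) is a contraction for $\norm{\cdot}_{2}$.
By Lemma \ref{lem:exact}, it is within $2\alpha$ of the same map with
$\sigma(g_{a})$ in place of $M_{a}$. The $s$-th power of the latter map is
within $(1-\gamma/2)^{s}$ of the projection on the commuting matrices. Hence
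\[
\norm{A_{s}-A_{\infty}}\leq(2\alpha s+e^{-\gamma s/2})R\leq\xi.
\]
The clusters of $A_{s}$ therefore correspond to the distinct eigenvalues of
$A_{\infty}$. On a circle of radius $\nu/2$ around one such eigenvalue, the
resolvents of $A_{\infty}$ and $A_{s}$ have norms at most $2/\nu$ and
$4/\nu$. Integrating their difference shows that the two spectral
projections differ by at most $4\xi/\nu=\epsilon/25$. By Lemma
\ref{lem:proj}(b), there is an isometry $Z'$ onto the eigenspace of
$A_{\infty}$ with $\norm{Z-Z'}\leq2\epsilon/25$. Finally,
$\norm{Z^{*}M_{a}Z-Z'^{*}\sigma(g_{a})Z'}\leq2\alpha+4\epsilon/25\leq\epsilon$.
\end{proof}

Theorem \ref{thm:fourier} follows from Lemmas \ref{lem:truncate} through
\ref{lem:split}. The failure probabilities in Lemmas \ref{lem:truncate},
\ref{lem:single}, and \ref{lem:split} add up to $4\delta$.

We return to a general reversible system. There may now be no useful
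invariant subspace of finite dimension, and we work with nearly invariant
ones. For Theorem \ref{thm:predict}, the parameters are
\begin{gather*}
\epsilon_{0}=\frac{\epsilon}{16},\qquad D=\frac{4d}{\epsilon_{0}^{2}},\qquad
\tau=\frac{\epsilon_{0}^{2}}{D},\qquad\beta=\frac{\epsilon_{0}\tau}{4},\\
N=K\Bigl\lceil\frac{D^{2}}{\beta\epsilon_{0}}\Bigr\rceil,\qquad
\alpha=\frac{\epsilon_{0}}{N\sqrt{D}},
\end{gather*}
and $L$ is the least integer that satisfies (\ref{eq:params}). Define
\[
\kappa=\frac{\epsilon_{0}}{2L\sqrt{D}},\qquad
t_{0}=\Bigl\lceil qd\Bigl(\frac{8D}{\epsilon_{0}^{2}\kappa}\Bigr)^{2}\Bigr\rceil.
\]
Since $L\geq N$, we have $\kappa\leq\alpha$. For any prediction $\tilde{y}$
that is a function of $x_{0}$ and the letters,
\begin{equation}
\E(y_{t}-\tilde{y})^{2}=1-\norm{f}^{2}+\E(f(x_{t})-\tilde{y})^{2}.
\label{eq:loss}
\end{equation}

A competitor in (\ref{eq:benchmark}) has no algebraic structure to begin
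with. The next lemma shows that it can be replaced by a nearly invariant
subspace.

\begin{lem}\label{lem:competitor}
Suppose $t\geq t_{0}$ and that the pair $z,\varphi$ in (\ref{eq:benchmark})
has loss $\Delta$. There is an orthogonal projection $Q$ of rank at most
$D$, with range in $L^{2}(\mu)$, such that
\[
\norm{\pi_{a}Q-Q\pi_{a}}\leq\kappa\quad\text{for all }a,\qquad
1-\norm{Qf}^{2}\leq\Delta+3\epsilon_{0}.
\]
\end{lem}
\begin{proof}
Let $Q_{0}$ be the projection on the span of the $d$ components of $z$. For
a fixed word, the competitor's prediction is a function of $x_{0}$ that lies
in this span. By (\ref{eq:loss}),
\[
\Delta\geq1-\E_{w\in\Sigma^{t}}\norm{Q_{0}\pi(w)f}^{2}=1-\inner{f}{Af},
\qquad A=\cE^{t}(Q_{0}).
\]
Here we used that $\pi(w)^{*}$ and $\pi(w)$ have the same distribution. Let
$S=A+\cE(A)$. Then $0\preceq A\preceq I$, $A\preceq S$, and
$\operatorname{tr}S\leq2d$. For $\lambda\in[-1,1]$, we have
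$(1-\lambda)(1+\lambda)^{2}\lambda^{2t}\leq2(1-\lambda^{2})\lambda^{2t}\leq2/t$.
Since $\norm{Q_{0}}_{2}^{2}\leq d$, inequality (\ref{eq:energy}) gives
$\norm{\pi_{a}S\pi_{a}^{*}-S}\leq2\sqrt{qd/t}$.

At most $D$ eigenvalues of $S$ are $\epsilon_{0}^{2}/2$ or more. Thus
$[\epsilon_{0}^{2}/2,\epsilon_{0}^{2}]$ contains an open interval of length
$\epsilon_{0}^{2}/(4D)$ that is free of eigenvalues. Let $Q$ be the spectral
projection of $S$ above this interval. Its rank is at most $D$. Lemma
\ref{lem:proj}(a) gives
\[
\norm{\pi_{a}Q\pi_{a}^{*}-Q}\leq\frac{8D}{\epsilon_{0}^{2}}\sqrt{qd/t}\leq\kappa.
\]
Finally, $\norm{A^{1/2}Qf}\leq\norm{Qf}$ and
$\norm{A^{1/2}(I-Q)f}\leq\norm{S^{1/2}(I-Q)f}\leq\epsilon_{0}$. Hence
$\inner{f}{Af}\leq(\norm{Qf}+\epsilon_{0})^{2}\leq\norm{Qf}^{2}+3\epsilon_{0}$.
\end{proof}

The next lemma takes the place of an assumption on singular values. It says
that a direction in the range of $Q$ cannot be correlated with $f$ unless
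the Gramian is large in that direction. The trivial bound
$ff^{*}\preceq L\Gamma$ would not do, because the threshold $\tau$ is much
larger than $1/L$.

\begin{lem}\label{lem:leverage}
Let $Q$ be as in Lemma \ref{lem:competitor}. For every unit vector $e$ in
the range of $Q$,
\[
|\inner{e}{f}|\leq\sqrt{D}\,\inner{e}{\Gamma e}^{1/2}+\epsilon_{0}.
\]
\end{lem}
\begin{proof}
Draw letters $a_{1},\ldots,a_{L}$, and let $w_{i}=a_{1}\cdots a_{i}$ and
$v_{i}=Q\pi(w_{i})f$. Let $W=L^{-1}\sum_{j=1}^{L}v_{j}v_{j}^{*}$ and
$\ell_{i}=\inner{v_{i}}{W^{+}v_{i}}$, where $W^{+}$ is the pseudoinverse.
Then $L^{-1}\sum_{i}\ell_{i}=\operatorname{rank}W\leq D$. Because $v_{i}$
lies in the range of $W$, the Cauchy--Schwarz inequality gives
\[
\inner{e'}{v_{i}}^{2}\leq\ell_{i}\,\frac{1}{L}\sum_{j=1}^{L}\inner{e'}{v_{j}}^{2}
\qquad\text{for every }e'\in H.
\]
Take $e'=\pi(w_{i})e$, which satisfies $\norm{Qe'-e'}\leq L\kappa$. Then
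$\inner{e'}{v_{j}}$ is within $L\kappa$ of
$p_{ij}=\inner{e}{\pi(w_{i})^{*}\pi(w_{j})f}$. Since $p_{ii}=\inner{e}{f}$,
we obtain, for each $i$,
\[
|\inner{e}{f}|\leq L\kappa+\sqrt{\ell_{i}}\,
\Bigl[\Bigl(\frac{1}{L}\sum_{j=1}^{L}p_{ij}^{2}\Bigr)^{1/2}+L\kappa\Bigr].
\]
The operator $\pi(w_{i})^{*}\pi(w_{j})$ equals $\pi(w)$ for a uniformly
distributed word $w$ of length $|i-j|$. For $j<i$, this uses the inverse
letters. By the choice of the weights $c_{m}$, we have
$L^{-2}\sum_{i,j}\E p_{ij}^{2}=\inner{e}{\Gamma e}$. Averaging the last
display over $i$ and over the letters, and applying Cauchy--Schwarz again,
gives
\[
|\inner{e}{f}|\leq\sqrt{D}\,\inner{e}{\Gamma e}^{1/2}+(1+\sqrt{D})L\kappa.
\]
The last term is at most $\epsilon_{0}$.
\end{proof}

\begin{lem}\label{lem:simulate}
Let $\Delta$ be as in Lemma \ref{lem:competitor}. There is a $k\times k$
matrix $\Omega_{*}$, depending on $x_{0}$ but not on the letters or labels
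of the fresh trajectory, such that $\E\norm{\Omega_{*}}_{2}^{2}\leq D^{2}$
and
\[
\E\bigl(y_{m}-\inner{\Omega_{*}}{\Theta_{m}}\bigr)^{2}
\leq\Delta+12\epsilon_{0}\qquad\text{for }1\leq m\leq N.
\]
\end{lem}
\begin{proof}
Combining Lemma \ref{lem:leverage} with $\Gamma\preceq P+\tau I$ and
$D\tau=\epsilon_{0}^{2}$, we have
\[
\inner{e}{Qf}\leq\sqrt{D}\,\norm{J^{*}e}+2\epsilon_{0}\norm{e}
\]
for all $e$ in the range of $Q$. On that range, the right hand side is the
support function of the compact convex set
$\{QJr+Qv:\norm{r}\leq\sqrt{D},\ \norm{v}\leq2\epsilon_{0}\}$. This set must
therefore contain $Qf$. Fix $r\in\R^{k}$ with $\norm{r}\leq\sqrt{D}$ and
$\norm{Qf-QJr}\leq2\epsilon_{0}$.

For a word $w$ of length $m\leq N$, telescoping gives
$\norm{\pi(w)Q-Q\pi(w)}\leq N\kappa$ and $\norm{\pi(w)J-JM(w)}\leq N\alpha$.
Hence
\[
\norm{\pi(w)Qf-QJM(w)r}\leq2\epsilon_{0}+N(\kappa+\alpha)\sqrt{D}
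\leq4\epsilon_{0}.
\]
Because $\pi(w)$ is orthogonal and $\epsilon_{0}\leq1/16$,
\begin{equation}
\norm{\pi(w)f-QJM(w)r}^{2}\leq(\norm{f-Qf}+4\epsilon_{0})^{2}
\leq\norm{f}^{2}-\norm{Qf}^{2}+9\epsilon_{0}.\label{eq:simulate}
\end{equation}

The operator $QJ$ maps $\R^{k}$ into $L^{2}(\mu)$. Write
$(QJc)(x)=\inner{\zeta(x)}{c}$, so that
$\E\norm{\zeta(x_{0})}^{2}=\norm{QJ}_{2}^{2}\leq D$. Let
$\Omega_{*}=\zeta(x_{0})r^{*}$. Then $\E\norm{\Omega_{*}}_{2}^{2}\leq D^{2}$
and $\inner{\Omega_{*}}{M(w)}=(QJM(w)r)(x_{0})$. By (\ref{eq:loss}) and
(\ref{eq:simulate}), the loss of this prediction is at most
$1-\norm{Qf}^{2}+9\epsilon_{0}$. Lemma \ref{lem:competitor} completes the
proof.
\end{proof}

The last lemma is the usual worst case analysis of the Widrow--Hoff rule
\cite{CLW}.

\begin{lem}\label{lem:lms}
For every matrix $\Omega_{*}$ and every sequence of letters and labels,
\[
(1-\epsilon_{0})\sum_{t=1}^{N}(y_{t}-\hat{y}_{t})^{2}
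\leq\sum_{t=1}^{N}\bigl(y_{t}-\inner{\Omega_{*}}{\Theta_{t}}\bigr)^{2}
+\frac{K}{\beta}\norm{\Omega_{*}}_{2}^{2}.
\]
\end{lem}
\begin{proof}
Let $r_{t}=y_{t}-\hat{y}_{t}$ and
$r_{t}'=y_{t}-\inner{\Omega_{*}}{\Theta_{t}}$. Since $\Theta_{t}$ is a
contraction, $\beta\norm{\Theta_{t}}_{2}^{2}\leq\beta k\leq\epsilon_{0}$.
Therefore
\[
\norm{\Omega_{t+K}-\Omega_{*}}_{2}^{2}-\norm{\Omega_{t}-\Omega_{*}}_{2}^{2}
\leq2\beta r_{t}(r_{t}'-r_{t})+\beta\epsilon_{0}r_{t}^{2}
\leq\beta\bigl((r_{t}')^{2}-(1-\epsilon_{0})r_{t}^{2}\bigr).
\]
Summing over $t$ and using $\Omega_{1}=\cdots=\Omega_{K}=0$ proves the
lemma.
\end{proof}

The zero predictor has loss $1$, so that only competitors with $\Delta\leq1$
need to be considered. By Lemmas \ref{lem:simulate} and \ref{lem:lms} and
the choice of $N$, the expected average loss of (\ref{eq:predict}) is at
most
\[
\frac{\Delta+13\epsilon_{0}}{1-\epsilon_{0}}\leq\Delta+16\epsilon_{0}
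=\Delta+\epsilon.
\]
In an accurate run, this holds for all competitors and all $t\geq t_{0}$ at
once. Together with Lemmas \ref{lem:truncate} and \ref{lem:single}, it
proves Theorem \ref{thm:predict}.

\section{Illustrations}

The first example is $G=\Z_{n_{1}}\times\cdots\times\Z_{n_{r}}$, where a
step adds $\pm2^{j}$, with $1\leq2^{j}<n_{i}$, to the $i$-th coordinate.
Every nontrivial character has nonpositive real part on some step, so that
$\gamma\geq1/q$. Apply Theorem \ref{thm:fourier} with $d=1$ and
$\epsilon=1/2$. For a heavy character with frequencies $m_{i}$, we obtain
every phase $2^{j}m_{i}/n_{i}$ modulo $1$ with error less than $1/8$.
Starting from the largest $j$, an estimate of one phase leaves two
candidates for the preceding phase, and the measured value of that phase
selects the right one. The error is halved each time, and rounding yields
$m_{i}$. Thus the large Fourier coefficients are located exactly, in time
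polynomial in $\log|G|$ and $1/\theta$. This is the task that is solved with
queries in \cite{AGS}. The case $n_{i}=2$ is the walk of \cite{BMOS,JW}.

For any finite group, the spectral gap is at least
$1/(q\cdot\mathrm{diam}^{2})$, where $\mathrm{diam}$ is the diameter of the
Cayley graph \cite{DSC}. Theorem \ref{thm:fourier} therefore gives
polynomial time whenever the diameter is polynomial. A nonabelian example is
the lamplighter group $\Z_{2}\wr\Z_{n}$, with the three steps move left,
move right, and toggle. Its diameter is at most $3n$. It has order $n2^{n}$
and an abelian subgroup of index $n$. Hence all its irreducible
representations have dimension at most $n$, and there are at least $2^{n}/n$
of them. Those of weight at least $\theta$ are all found in time polynomial
in $n$ and $1/\theta$.

For Theorem \ref{thm:predict}, suppose that $Q$ is the projection on an
invariant subspace of $L^{2}(\mu)$ of dimension at most $d$. Taking $z$ to
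be a basis of this subspace shows that $\Delta_{d}(t)\leq1-\norm{Qf}^{2}$
for every $t$. The learner's loss then exceeds that of an observer who sees
$x_{t}$ and knows $f$ by at most $\norm{f-Qf}^{2}+\epsilon$. An example is
Rubik's cube, which is also considered in \cite{RS}. Under random quarter
turns, it has more than $4\times10^{19}$ states. The indicators that each of
the $54$ positions shows red span an invariant subspace, so that a noisy
sensor at one position is learned with $d=54$. If the sensor is also
affected in an arbitrary way by the rest of the cube, the same bound applies
with the corresponding value of $\norm{f-Qf}$.

The last example shows that inverse letters are needed. It adapts the
reductions of \cite{KMRRSS,MR}. A noisy parity sample with secret
$c\in\Z_{2}^{n}$ is a pair $(v,l)$, where $v$ is uniform in $\Z_{2}^{n}$ and
$l\in\{-1,1\}$ has conditional mean $\frac{1}{2}(-1)^{c\cdot v}$.

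\begin{thm}\label{thm:hard}
Suppose that some learner has the guarantee of Theorem \ref{thm:predict} for
all systems of invertible measure preserving maps $T_{a}$, whether or not
they are closed under inversion. Then noisy parity samples can be
distinguished in polynomial time from samples with uniformly random labels.
\end{thm}
\begin{proof}
Index the coordinates of $c$ by $\Z_{n}$. Let $X=\Z_{n}\times\Z_{2}$ with
the uniform measure, let $\Sigma=\{0,1\}$, and let
\[
T_{a}(i,j)=(i+1,j+ac_{i}),\qquad
f(i,j)=\tfrac{1}{2}(-1)^{j}\mathbf{1}\{i=0\}.
\]
There are $2n$ states, so that $\Delta_{2n}(t)=1-1/(4n)$ for all $t$.

A trajectory can be simulated from fresh samples
$(v_{1},l_{1}),(v_{2},l_{2}),\ldots$ without knowing $c$. Choose the initial
value of $i$ and a sign $\varsigma$ uniformly. Use random letters until the
first visit to $i=0$. At the $m$-th visit, give the label $\varsigma l_{m}$,
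and use the coordinates of $v_{m}+v_{m+1}$ as the next $n$ letters. All
other labels are uniformly random. The letters are independent and uniform,
and the hidden bit at the $m$-th visit is given by
$(-1)^{j}=\varsigma(-1)^{c\cdot v_{m}}$. Thus the simulation has the correct
law.

Run the learner with $d=2n$, $K=1$, $\delta=1/10$, and $\epsilon=1/(8n)$,
and clip its predictions to $[-1,1]$. For noisy parity samples, its expected
loss is at most $1-1/(8n)$ with probability at least $9/10$. For random
labels $l_{m}$, all labels of the simulation are independent fair signs, and
every predictor has expected loss at least $1$. Polynomially many fresh
simulated trajectories tell the two cases apart.
\end{proof}

\section{Discussion}

We have shown that a passive observer of a symmetric walk can find the heavy
representations of small dimension on any finite or compact group, and can
learn the predictable part of any reversible system. Symmetry enters the
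argument in two ways. It makes the inner products of Lemma
\ref{lem:reversal} observable, and it turns averages over the past into
averages over the future in Lemmas \ref{lem:competitor} and
\ref{lem:leverage}. Theorem \ref{thm:hard} shows that invertibility of the
individual steps is not enough, unless parity with noise is easy.

The polynomials in the theorems have high degree. We have made no attempt to
optimize them and make no claim about practical performance. Theorem
\ref{thm:fourier} describes a representation by its values on the
generators, which is the only description available when the group is
unknown. To evaluate it at a named group element, one needs either a short
word for that element or a decoding step as in section 4.

The benchmark of Theorem \ref{thm:predict} is a long range one. The
competitor is given ideal information about the initial state, but it does
not read labels, and it is evaluated at a time $t_{0}$ that is polynomially
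larger than the learner's lookahead. We do not know whether one can compete
with all small models that also read the labels.

Finally, the spectral gap is used in Theorem \ref{thm:predict} only to
extract independent episodes from one trajectory. It would be of interest to
prove a regret bound along a single stationary trajectory with no mixing
assumption at all.

\end{document}
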